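\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\rmd{\mathrm d}
\def\bbE{\mathbb E}\def\bbP{\mathbb P}\def\bbR{\mathbb R}
\def\bbS{\mathbb S}\def\bbC{\mathbb C}\def\bbN{\mathbb N}
\def\fg{\mathfrak g}\def\fh{\mathfrak h}\def\fe{\mathfrak e}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bH{\mathbf H}
\def\calC{\mathcal C}\def\calS{\mathcal S}\def\calH{\mathcal H}\def\calL{\mathcal L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Lim}{Lim}
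\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Partial synchronization by noise:\\ The number of clusters divides the Euler characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider elliptic stochastic differential equations on a closed manifold whose solutions, driven by a common noise, gather in finitely many clusters. We prove that the number of clusters always divides the Euler characteristic of the manifold.

The reason is a structure theorem. If the top Lyapunov exponent is negative or the Euler characteristic is non-zero, the flow is built from a point by alternating fibre bundles with synchronizing fibres and finite coverings. The number of clusters is the product of the degrees of the coverings. For these flows this is an analogue, in every dimension, of Antonov's theorem on the circle.

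As an application we settle a question raised by Shalova in connection with the Random Quadratic Form: a Brownian motion on $\bbS^{n-1}$ can have a random attractor of exactly $k$ points if and only if $n$ is even or $k\le 2$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $M$ be a closed connected manifold and consider the Stratonovich equation
\begin{equation}\label{eq:sde}
\rmd X_t=F_0(X_t)\,\rmd t+\sum_{j=1}^m F_j(X_t)\,\partial W^j_t .
\end{equation}
Throughout, the vector fields $F_j$ are smooth and the equation is \emph{elliptic}: $F_1(x),\dots,F_m(x)$ span $T_xM$ at every point. Solutions that share the noise approach a random set $A(\omega)$, the minimal weak point attractor. Its cardinality $N\in\bbN\cup\{\infty\}$ is deterministic, and Le Jan \cite{LeJ87} proved that it is finite when the top Lyapunov exponent is negative. The case $N=1$ is synchronization by noise. If $1<N<\infty$, the synchronization is only partial.

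The Random Quadratic Form (RQF) of Engel and Shalova \cite{ES26} is a Brownian motion on $\bbS^{n-1}$ with $N=2$. It commutes with $x\mapsto-x$, and Shalova \cite{Sha26} showed that an arbitrarily weak Brownian forcing, which destroys this symmetry, gives $N=1$. On the circle every $N$ is obtained from noise with a rotational symmetry. In \cite[Section 4]{Sha26} it is left open whether a Brownian motion on a higher-dimensional sphere can have a finite attractor with more than two points.

Behind this lies a general question. Is symmetry the only cause of partial synchronization, and which values of $N$ are possible on a given manifold? We show that the cause is a finite covering, which may be visible only on a quotient of the flow. Consequently $N$ is constrained by the topology of $M$.

The remainder of the introduction describes the motivation, earlier work and the results. Section \ref{sec:prelim} collects background on stochastic flows, their attractors and their factors. The general theorems are proved in Section \ref{sec:main}. Section \ref{sec:multi} determines all possible finite values of $N$ on spheres and on surfaces.

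\subsection{Clusters in randomly initialized networks}

In \cite{ES26,Sha26} an equation of the form \eqref{eq:sde} on $\bbS^{n-1}$ models the normalized feed-forward layers of a deep network at initialization; see also \cite{ABMSR26}. Time is depth, the noise is the sequence of random weights, and the solutions are the tokens. Then $N$ counts the clusters of tokens that survive at infinite depth. The analysis in \cite{ES26,Sha26} concerns linear layers and uses a closed equation for the scalar product of two tokens. The results below need no such equation. They hold for every model of the form \eqref{eq:sde}, whatever the nonlinearity.

\subsection{Literature overview}

\paragraph{Synchronization by noise.}
Sufficient conditions for $N=1$ were given by Baxendale \cite{Bax91}, Homburg \cite{Hom13}, and Flandoli, Gess and Scheutzow \cite{FGS17}. Newman \cite{New14,New15} found necessary and sufficient conditions for locally stable systems. These criteria require that pairs of trajectories can be brought together. They do not describe the flow when this fails, and we know of no earlier restriction on $N$ in terms of the manifold.

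\paragraph{Diffusions on a sphere.}
For isotropic flows the distance between two solutions is a one-dimensional diffusion, and the attractor can be read from its boundary behaviour \cite{Bax86,CGS16,ES26,Sha26}. The finite attractors obtained in this way on spheres of dimension at least two have one or two points.

\paragraph{Structure theorems.}
Antonov \cite{Ant84}, see also \cite{KN04}, proved that a system of random orientation-preserving circle homeomorphisms which is minimal in both time directions either preserves a measure or is a finite covering of a synchronizing system. The proof rests on the order of the circle. For general group actions, Furstenberg and Glasner \cite{FG10} showed that a stationary system is a factor of a measure-preserving extension of a proximal system. This is a measurable statement about an extension of the system, and it does not restrict $N$.

\paragraph{Origin of the tools.}
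Labelling points by their cluster, and collapsing the pairs that always synchronize, are ideas from the road colouring problem \cite{Fri90,CKK02}. The fibration by leaf closures in Lemma \ref{lem:closure} is Molino's \cite{Mol77}. Lemma \ref{lem:sheets} uses Bismut's variation of the driving path \cite{Bis81}. Lemma \ref{lem:proj} combines the Jacobian argument of Christ, Nagel, Stein and Wainger \cite{CNSW99} with a calculus of projections in the spirit of the concatenation theorems of Tao and Ziegler \cite{TZ16}. We prove the versions that we need.

\subsection{Main Results}

We write $\chi$ for the Euler characteristic.

\begin{theorem}[Number of clusters]\label{th:euler}
If the attractor of \eqref{eq:sde} consists of $N<\infty$ points, then $N$ divides $\chi(M)$.
\end{theorem}

Nothing is assumed about the drift, the Lyapunov exponents or the two-point motion. For example, on the real projective plane a negative top exponent alone implies synchronization.

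A \emph{factor} of \eqref{eq:sde} is a surjective submersion $\pi:M\to B$ onto a closed manifold such that $F_0,\dots,F_m$ project to vector fields on $B$. It is a fibre bundle, by Ehresmann's theorem, and the projected equation is again elliptic. The factor is \emph{synchronizing} if the distance between any two solutions that start in the same fibre tends to zero in probability. The flow is \emph{locally stable} if almost every point almost surely has a neighbourhood whose diameter tends to zero under the flow. This holds when the top Lyapunov exponent is negative.

\begin{theorem}[Structure of the flow]\label{th:tower}
Let $N<\infty$, and suppose that the flow is locally stable or that $\chi(M)\ne0$. Then there is a chain of factors
\[
M=M_0\to M_0'\to M_1\to M_1'\to\dots\to M_r=\{\mathrm{point}\}
\]
in which $M_i\to M_i'$ is a covering of finite degree $q_i\geq1$ and $M_i'\to M_{i+1}$ is synchronizing with fibres of positive dimension. Moreover $N=q_0q_1\cdots q_{r-1}$.
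\end{theorem}

Thus a locally stable flow fails to synchronize exactly when one of its factors is a non-trivial covering of another. A single covering is not enough in general, see Remark \ref{rem:torus}. The last result answers the question of \cite{Sha26}.

\begin{theorem}[Brownian motions on a sphere]\label{th:sphere}
Let $n\ge2$ and $k\ge1$. There is an equation \eqref{eq:sde} on $\bbS^{n-1}$ whose solutions are Brownian motions and whose attractor has exactly $k$ points if and only if $n$ is even or $k\le2$.

If $n$ is odd and the attractor of such a Brownian motion is finite, then it is an antipodal pair when $F_j(-x)=-F_j(x)$ for all $j$ and $x$, and a single point otherwise.
\end{theorem}

For even $n$ we give an explicit complex version of the RQF, which converges to its $k$ clusters at an exponential rate independent of $n$.

\section{Notation and Preliminaries}\label{sec:prelim}

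We fix a Riemannian metric on $M$. On any manifold, ``almost every'' refers to its volume. The flow of a vector field $U$ is $e^{sU}$, and $g^*U=(\rmd g)^{-1}U\circ g$. Diffeomorphisms and vector fields act on $M^k$ diagonally. A foliation is identified with its tangent bundle. Spaces of diffeomorphisms and of vector fields carry the $C^\infty$ topology.

\subsection{Stochastic flows}

Let $(\Omega,\bbP)$ be two-sided Wiener space with shifts $\theta_t$. Equation \eqref{eq:sde} generates a cocycle of diffeomorphisms $\varphi_t=\varphi(t,\omega,\cdot)$. Their $C^r$ norms have moments of all orders, and they depend smoothly on parameters in the equation \cite[Chapter 4]{Kun90}. Let $G^+$ be the closed semigroup of diffeomorphisms generated by
\begin{equation}\label{eq:generators}
e^{tZ},\qquad t\ge0,\quad Z=F_0+\textstyle\sum_{j=1}^m u_jF_j,\quad u\in\bbR^m,
\end{equation}
and let $G$ be the closed group generated by $G^+$.

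\begin{proposition}[Support theorem, {\cite[Section 5.7]{Kun90}}]\label{prop:support}
Almost surely $\varphi_t\in G^+$ for all $t\ge0$. Every open set of diffeomorphisms that meets $G^+$ contains $\varphi_t$ with positive probability for some $t>0$.
\end{proposition}

Taking large controls for short times shows that $G^+$ contains
\[
g_s:=e^{s_1F_1}\circ\dots\circ e^{s_mF_m},\qquad s\in\bbR^m .
\]
By ellipticity, $s\mapsto g_sx$ is a submersion for small $|s|$ and all $x$. In particular $G^+$ acts transitively on $M$.

\subsection{Random Attractors}

By ellipticity, $\varphi_tx$ has a density for $t>0$, and its law converges to the unique stationary measure $\rho$, which has a smooth positive density.

\begin{proposition}[{\cite{LeJ87}, \cite[Lemma 2.19, Proposition 2.20]{FGS17}}]\label{prop:attractor}
The sample measure $\mu_\omega=\lim_{t\to\infty}\varphi(t,\theta_{-t}\omega,\cdot)_*\rho$ exists almost surely, depends only on the past, and satisfies $(\varphi_t)_*\mu_\omega=\mu_{\theta_t\omega}$. Either it almost surely has no atoms, or it is almost surely uniform on $N$ random points $a_1(\omega),\dots,a_N(\omega)$, with $N$ deterministic. Its support $A(\omega)$ is the minimal weak point attractor. In particular, for every $x$,
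\begin{equation}\label{eq:attraction}
\dist(\varphi_tx,A(\theta_t\omega))\to0\quad\text{in probability}.
\end{equation}
\end{proposition}

A negative top exponent implies local stability by the stable manifold theorem \cite{Car85}, and local stability implies $N<\infty$ \cite[Lemma 2.19]{FGS17}. Since $\varphi_1x$ has a density, in a locally stable flow \emph{every} $x$ almost surely has a contracting neighbourhood. We shall also use the pseudometrics
\[
\bar d_T(x,y):=\frac1T\int_0^T\bbE\dist(\varphi_tx,\varphi_ty)\,\rmd t .
\]

\subsection{Factors}

For a factor $\pi:M\to B$ we write $\rho^B$, $\mu^B_\omega$, $A^B(\omega)$ and $N(B)$ for the objects of the projected equation. The group $G$ permutes the fibres of $\pi$. Equation \eqref{eq:sde} also lifts to every finite connected covering of $M$, and $M$ is then a factor of the lift.

Clearly $\pi_*\mu_\omega=\mu^B_\omega$. If $N(M)<\infty$, both measures are uniform, so every point of $A^B(\omega)$ has exactly
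\[
k:=N(M)/N(B)
\]
preimages in $A(\omega)$. Let $M^{(k)}$ be the set of $k$-tuples of distinct points lying in a common fibre, and let $\nu$ be the law of a uniformly chosen element of $A(\omega)^k\cap M^{(k)}$. The attractor is invariant and independent of the future noise, so $\nu$ is stationary for the $k$-point motion.

\begin{lemma}[Counting clusters]\label{lem:count}
Let $\pi:M\to B$ be a factor.
\begin{itemize}
\item[(i)] If $N(M)<\infty$, the following are equivalent: $N(M)=N(B)$; $\pi$ is synchronizing; $\bar d_T(x,y)\to0$ whenever $\pi x=\pi y$.
\item[(ii)] Suppose that the fibres carry probability measures $m_b$ which are permuted by $G$. Then $\rho=\int m_b\,\rho^B(\rmd b)$ and $\mu_\omega=\int m_b\,\mu^B_\omega(\rmd b)$. In particular, $N(M)=qN(B)$ for a covering of degree $q$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $k=1$ and $\pi x=\pi y$. By \eqref{eq:attraction}, for large $t$ the points $\varphi_tx$ and $\varphi_ty$ are with high probability close to atoms whose projections are close to each other. The least distance between points of $A^B(\theta_t\omega)$ is positive, and its law does not depend on $t$. So with high probability these projections coincide, and then so do the atoms. Hence $\pi$ is synchronizing, which implies the third condition. If $k\ge2$, then $\int\bar d_T(x_1,x_2)\,\rmd\nu=\int\dist(x_1,x_2)\,\rmd\nu>0$ for all $T$, and the third condition fails.

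(ii) The map $b\mapsto m_b$ is weakly continuous because $m_{g_sb}=(g_s)_*m_b$. The map $\sigma\mapsto\int m_b\,\sigma(\rmd b)$ commutes with the flow. It therefore sends $\rho^B$ to the unique stationary measure $\rho$, and in the limit it sends $\mu_\omega^B$ to $\mu_\omega$. For a covering take $m_b$ uniform.
\end{proof}

\begin{lemma}[Construction of factors]\label{lem:quotient}
Let $R$ be a $G$-invariant equivalence relation on $M$. If the smooth functions that are constant on its classes separate the classes, then $M\to M/R$ is a factor.
\end{lemma}

\begin{proof}
These functions form a $G$-invariant space $\mathcal A$, so their differentials span a space of constant dimension $q$. Let $(x,y)\in R$ and choose $\vartheta=(f_1,\dots,f_q)\in\mathcal A^q$ of rank $q$ at $x$. On a fixed neighbourhood of $x$, every $f\in\mathcal A$ has the form $h_f\circ\vartheta$ with $h_f$ smooth. For small $s$,
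\[
f(g_sy)=f(g_sx)=h_f(\vartheta(g_sx))=h_f(\vartheta(g_sy)).
\]
So $f=h_f\circ\vartheta$ near $y$ too, and $\vartheta$ has rank $q$ at $y$. Near $(x,y)$ the relation is therefore given by $\vartheta(x')=\vartheta(y')$. Thus $R$ is a closed submanifold of $M^2$ which projects submersively to $M$. By Godement's criterion \cite[5.9.5]{Bou67}, this makes $M/R$ a manifold and the quotient map a submersion. The flows of the $F_j$ descend to it.
\end{proof}

\section{Main results}\label{sec:main}

The idea of the proof is to label every point by the cluster that it approaches. The labels of $N$ points that never merge are all different, so they add up to a constant. This is a linear relation between functions which are constant along different foliations of a space of configurations. If two of these foliations agree, the flow is a covering. Otherwise the relation prevents its solutions from oscillating along the leaves of some invariant foliation of $M$. But the normalized increments of a non-constant function with finitely many values do oscillate. So the labels are constant on the leaves.

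\subsection{Removing the symmetries}

Let $\fg$ be the closed linear span of the vector fields $g^*F_j$ with $g\in G^+$ and $1\le j\le m$. For a space $\mathfrak a$ of vector fields, $\mathfrak a(x)$ denotes the space of their values at $x$. Although the drift acts only forward in time, we have the following fact, proved in Section \ref{sec:aux}.

\begin{lemma}[Reversal of the drift]\label{lem:reverse}
We have $g^*\fg=\fg$ for all $g\in G$.
\end{lemma}

The elements of $\fg$ project to every factor, and the space $\fg$ of a finite covering consists of their lifts. Put $\fg_x:=\{U\in\fg:U(x)=0\}$, a subspace of codimension $\dim M$. We call the flow \emph{reduced} if $\fg_x\ne\fg_y$ whenever $x\ne y$.

\begin{lemma}[Reduction]\label{lem:reduce}
If $N(M)<\infty$, there is a factor $M\to M'$ which is a finite covering and on which the flow is reduced.
\end{lemma}

\begin{proof}
The relation $\fg_x=\fg_y$ is $G$-invariant by Lemma \ref{lem:reverse}. If $\fe\subset\fg$ is finite-dimensional and contains $F_1,\dots,F_m$, then $x\mapsto\fg_x\cap\fe$ is a smooth map to a Grassmannian. These maps separate the classes, so Lemma \ref{lem:quotient} gives a factor $\pi:M\to M'$.

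For $b\in M'$ let $\mathfrak n_b\subset\fg$ consist of the fields whose projection vanishes at $b$. For $x\in\pi^{-1}b$, evaluation identifies $\mathfrak n_b/\fg_x$ with $T_x\pi^{-1}b$, and the first space does not depend on $x$. A Lebesgue measure on it thus defines a smooth measure on the compact fibre, which we normalize to a probability measure $m_b$. The construction is canonical, so $G$ permutes the $m_b$. Since $\mu_\omega$ has atoms, Lemma \ref{lem:count}(ii) shows that the fibres have dimension zero. The flow on $M'$ is reduced by construction.
\end{proof}

A foliation $E$ of $M$ is \emph{invariant} if the flows of $F_0,\dots,F_m$ preserve it. It is then preserved by $G$ and by the flow of every $U\in\fg$. Given $E$, put
\[
\fh_x:=\{U\in\fg:U(x)\in E_x\}.
\]

\begin{lemma}[Leaf closures]\label{lem:closure}
The leaf closures of an invariant foliation $E$ are the fibres of a factor $\pi:M\to B$, and $\fh_x$ depends only on $\pi x$. If $\chi(M)\ne0$, the leaves are themselves the fibres.
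\end{lemma}

\begin{proof}
Lemma \ref{lem:quotient} gives a factor $\pi$ whose fibres are the common level sets of the smooth functions that are constant on leaves. The fibre through $x$ contains the closure of the leaf $L_x$. Let $y\notin\overline{L_x}$. For small $\varepsilon$ the set $V=\bigcup_{|s|<\varepsilon}g_sL_x$ is an open union of leaves, and $g_sy\notin V$ for $|s|<\varepsilon$. Take a smooth probability density $\kappa$ supported in $\{|s|<\varepsilon\}$ and put $f(z)=\int\kappa(s)1_V(g_sz)\,\rmd s$. This function is constant on leaves, and it is smooth because $s\mapsto g_sz$ is a submersion. As $f(x)=1$ and $f(y)=0$, the fibre through $x$ equals $\overline{L_x}$.

In a foliation box, the transverse components of $U\in\fg$ depend only on the transverse coordinates. So $U\in\fh_x$ is tangent to $E$ along $L_x$, and hence along $\overline{L_x}$. This gives $\fh_x=\fh_y$ when $\pi x=\pi y$.

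Suppose that the fibres have larger dimension than the leaves. Choose $U\in\fg$ with $U(x)\in\ker\rmd\pi\setminus E_x$. Since $U$ projects to $B$, it is tangent to the whole fibre through $x$. It has no zero $y$ there, because $U\notin\fh_x=\fh_y$. The fibre then has Euler characteristic zero, and so has $M$.
\end{proof}

\subsection{A synchronizing foliation}

The core of the paper is the following statement, which needs no stability assumption.

\begin{theorem}[Synchronization along leaves]\label{th:leaves}
Let the flow be reduced, $N(M)<\infty$ and $\dim M>0$. Then there is an invariant foliation of positive rank such that $\bar d_T(x,y)\to0$ whenever $x$ and $y$ lie on the same leaf.
\end{theorem}

We need two tools, both proved in Section \ref{sec:aux}. The first provides smooth families of configurations that do not merge. Let $\pi:M\to B$ be a factor with $N(M)<\infty$ and $k=N(M)/N(B)\ge2$. For $\bx=(x_1,\dots,x_k)$ put $\sep(\bx)=\min_{i\ne j}\dist(x_i,x_j)$, and define
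\[
Y:=\Big\{\bx\in M^{(k)}:\ \lim_{\eta\downarrow0}\limsup_{T\to\infty}\frac1T\int_0^T1\{\sep(\varphi_t\bx)<\eta\}\,\rmd t=0\ \text{ a.s.}\Big\}.
\]
A \emph{sheet} is a connected submanifold $O\subset M^{(k)}$ such that $T_\bx O=\fg(\bx)$ for all $\bx\in O$ and almost every point of $O$ belongs to $Y$. The coordinate projections $p_j:O\to M$ are submersions. Let $\calC_x$ be the set of tuples $\bx$ with $x_1=x$ that lie on some sheet.

\begin{lemma}[Existence of sheets]\label{lem:sheets}
For all $x\in M$ and $g\in G^+$ we have $\calC_x\ne\emptyset$ and $g\,\calC_x\subset\overline{\calC_{gx}}$.
\end{lemma}

The second tool measures oscillation along a foliation. Fix a separable real Hilbert space $\calH$ and a free ultrafilter on $\bbN$. For a bounded double sequence indexed by $(n,i)$, let $\Lim$ be the iterated limit along this ultrafilter, first in $i$ and then in $n$. Given a manifold $O$ with a smooth positive density, let $\bH(O)$ be the Hilbert space of bounded families $w=(w_{n,i})$ in $L^2(O;\calH)$ with the scalar product $\Lim\langle w_{n,i},w'_{n,i}\rangle$, modulo families of norm zero.

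For a foliation $D$ of $O$, let $\bH_D$ be the closed span of the families $\phi v$, where $\phi$ is a continuous function with compact support in a foliation box and $v$ is a bounded family on the box that depends only on the transverse coordinates. These are the families that do not oscillate along $D$. Let $\Pi_D$ be the orthogonal projection onto $\bH_D$.

Multiplication by a bounded continuous function is self-adjoint and preserves $\bH_D$, so it commutes with $\Pi_D$. Hence $\Pi_D$ is a local operator and does not depend on the density. We say that an identity holds \emph{locally} if it holds after multiplication by any cut-off function with sufficiently small support. For instance, the foliation by points has $\Pi_0=I$ locally. Finally, $D\vee D'$ denotes the distribution spanned by the sections of $D$ and $D'$ and their iterated brackets.

\begin{lemma}[Calculus of projections]\label{lem:proj}
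The following identities hold locally.
\begin{itemize}
\item[(i)] If $p$ is a submersion and $p^{-1}D:=(\rmd p)^{-1}D$, then $\Pi_{p^{-1}D}\,p^*=p^*\,\Pi_D$.
\item[(ii)] If $D\vee D'$ has constant rank, then $\Pi_D\Pi_{D'}=\Pi_{D'}\Pi_D=\Pi_{D\vee D'}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:leaves}]
Steps 1--3 select the foliation and show that it is generated by the configurations on sheets. Step 4 studies the linear relation. Steps 5 and 6 apply it to the labels.

\emph{Step 1: A minimal foliation.}
Consider all pairs consisting of a finite connected covering $p:\tilde M\to M$ and an invariant foliation $E$ of positive rank on $\tilde M$. One such pair is $(M,TM)$. Choose a pair of least rank, and among these one of least degree. By Lemma \ref{lem:count}, $N(\tilde M)<\infty$.

It suffices to prove that $\bar d_T\to0$ on the leaves of $E$. Indeed, the finitely many local images of $E$ under $p$ generate, by brackets, an invariant distribution on $M$. It has constant rank by transitivity, so it is a foliation. By Chow's theorem, two points on one of its leaves are joined by a finite chain of projected leaves of $E$, and the triangle inequality applies.

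Let $\pi:\tilde M\to B$ be the factor of Lemma \ref{lem:closure}. We claim that
\begin{equation}\label{eq:partners}
0\ne\fg_y(x)\subset E_x\qquad\text{whenever }x\ne y,\ \pi x=\pi y .
\end{equation}
The inclusion follows from $\fg_y\subset\fh_y=\fh_x$. If $\fg_y(x)=0$, then $\fg_y=\fg_x$ by equality of codimensions. As in Lemma \ref{lem:reduce}, the relation ``$\fg_x=\fg_y$ and $\fh_x=\fh_y$'' defines a factor of $\tilde M$. Its classes lie in fibres of $p$, because $M$ is reduced. It is therefore an intermediate covering, and $E$ descends to it because $E_x=\fh_x(x)$. By minimality of the degree the relation is trivial. This proves \eqref{eq:partners}.

From now on we write $M$ for $\tilde M$. If $k=N(M)/N(B)$ equals one, Lemma \ref{lem:count}(i) finishes the proof. So let $k\ge2$.

\emph{Step 2: Invariant germs.}
An \emph{invariant germ} at $x$ is the germ of a foliation $D\subset E$ which is defined near $x$ and is preserved there by the local flows of all $U\in\fg$. These flows are locally transitive. Hence $D_x\subset D'_x$ implies $D\subset D'$, and $D\vee D'$ has constant rank and is again an invariant germ. By Lemma \ref{lem:reverse}, $G$ maps invariant germs to invariant germs.

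Let $\bx\in\calC_x$ lie on the sheet $O$. The local flows of $\fg$ act transitively on $O$ and preserve the foliations $K_j:=\ker\rmd p_j$. So all $K_i\vee K_j$ have constant rank. For $j\ge2$ the foliation $K_1\vee K_j$ contains the fibres of $p_1$. Near $\bx$ it therefore has the form
\begin{equation}\label{eq:Q}
K_1\vee K_j=p_1^{-1}Q_j
\end{equation}
for a foliation $Q_j=Q_j(\bx)$ near $x$, which is preserved by the local flows of $\fg$. We have $\rmd p_1(K_j)_\bx=\fg_{x_j}(x)$. If $D$ is an invariant germ and $p_1^{-1}D$ contains $K_j$ at $\bx$, then it does so near $\bx$. Consequently
\begin{equation}\label{eq:Qmin}
Q_j\subset D\iff\fg_{x_j}(x)\subset D_x .
\end{equation}
In particular $Q_j\subset E$ by \eqref{eq:partners}, so $Q_j$ is an invariant germ.

\emph{Step 3: The configurations generate $E$.}
Let $\calS_x$ be the set of invariant germs $D$ at $x$ such that every $\bx\in\calC_x$ has an index $j\ge2$ with $Q_j(\bx)\subset D$. We show that
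\begin{equation}\label{eq:S}
\calS_x=\{E\}.
\end{equation}
We know that $E\in\calS_x$. Also $0\notin\calS_x$, by \eqref{eq:partners} and because $\calC_x\neq\emptyset$.

For every invariant germ $D$, the set $\{D'\in\calS_x:D'\supset D\}$ has finitely many minimal elements. This follows by downward induction on the rank of $D$. It is clear if $D\in\calS_x$. Otherwise there is $\bx\in\calC_x$ with no $Q_j(\bx)$ contained in $D$. Each $D'$ in the set then contains one of the $k-1$ germs $D\vee Q_j(\bx)$, all of which have larger rank than $D$. Taking $D=0$, we find that the set $\calS^0_x$ of elements of least rank in $\calS_x$ is finite.

The condition $\fg_y(x)\subset D_x$ is closed in $y$. Indeed, if $y_n\to y$, each $U\in\fg_y$ can be moved into $\fg_{y_n}$ by adding a combination of $F_1,\dots,F_m$ with coefficients tending to zero. Lemma \ref{lem:sheets} and \eqref{eq:Qmin} now give $g^*\calS_{gx}\subset\calS_x$ for $g\in G^+$. As $G^+$ is transitive, the least rank does not depend on $x$, and neither does the cardinality of $\calS_x^0$. Hence $g^*\calS^0_{gx}=\calS^0_x$ for all $g\in G^+$.

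Taking $g=g_s$ shows that representatives of the germs in $\calS^0_x$ also represent those in $\calS^0_y$ for $y$ near $x$. Therefore $\{D_x:x\in M,\ D\in\calS_x^0\}$ is a finite covering of $M$ inside a Grassmann bundle. Each of its components carries the tautological foliation, which is invariant and has positive rank. By the choice of $E$, this rank is at least that of $E$. This proves \eqref{eq:S}.

\emph{Step 4: The linear relation.}
Suppose that $w\in\bH(M)$ satisfies
\begin{equation}\label{eq:relation}
\sum_{j=1}^kp_j^*w=0\qquad\text{locally on every sheet}.
\end{equation}
We claim that $w\in\bH_E$. Let $\bx\in\calC_x$. By Lemma \ref{lem:proj}, near $\bx$ the projections $\Pi_{K_j}$ commute and $\Pi_{K_j}$ fixes $p_j^*w$. Moreover, by \eqref{eq:Q},
\[
\Pi_{K_j}p_1^*=\Pi_{K_j}\Pi_{K_1}p_1^*=\Pi_{K_1\vee K_j}p_1^*=p_1^*\Pi_{Q_j}.
\]
Applying $\prod_{j\ge2}(I-\Pi_{K_j})$ to \eqref{eq:relation} removes all terms but the first, and gives
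\begin{equation}\label{eq:product}
\prod_{j=2}^k\big(I-\Pi_{Q_j(\bx)}\big)w=0\qquad\text{near }x .
\end{equation}
The same identity holds for $v=(I-\Pi_E)w$, since the projections commute.

We show that $\Pi_Dv=0$ near $x$ for every invariant germ $D$, again by downward induction on the rank. For $D=E$ this is clear. For $D\ne E$, \eqref{eq:S} provides $\bx\in\calC_x$ with no $Q_j(\bx)$ contained in $D$. Apply $\Pi_D$ to \eqref{eq:product} for $v$ and expand the product. By Lemma \ref{lem:proj}(ii), every term other than $\Pi_Dv$ has the form $\pm\Pi_{D'}v$ with $D'\supsetneq D$, and so vanishes near $x$. This completes the induction. The case $D=0$ gives $v=0$ near every point, which is the claim.

\emph{Step 5: The labels.}
Let $e_1,\dots,e_N$ be the standard basis of $\bbR^N$, where $N=N(M)$. Put $\ell_t(\omega,x)=e_i$ if $a_i(\theta_t\omega)$ is the atom nearest to $\varphi_tx$, taking the least index in case of a tie. Let $\calH=L^2([0,1]\times\Omega;\bbR^N)$ and define $c_T:M\to\calH$ by
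\[
c_T(x)(\tau,\omega)=\ell_{\tau T}(\omega,x),\qquad\delta_T(x,y):=\|c_T(x)-c_T(y)\|^2 .
\]
The number $\delta_T(x,y)$ is twice the probability that two labels differ. So this \emph{squared} distance satisfies the triangle inequality.

If $\bx,\by\in Y$ lie in the same fibre, then
\begin{equation}\label{eq:labels}
\Big\|\sum_{j=1}^kc_T(x_j)-\sum_{j=1}^kc_T(y_j)\Big\|\to0\qquad\text{as }T\to\infty .
\end{equation}
To see this, fix $\eta>0$ and put $t=\tau T$. Outside a set of $(\tau,\omega)$ whose measure is small for small $\eta$ and large $T$, the tuples $\varphi_t\bx$ and $\varphi_t\by$ and the set $A^B(\theta_t\omega)$ are $\eta$-separated. By \eqref{eq:attraction} we may also assume that all $2k$ points are within $\eta/(3+3\operatorname{Lip}\pi)$ of $A(\theta_t\omega)$. The nearest atoms then lie over a single point of $A^B(\theta_t\omega)$, and each tuple selects $k$ different ones. There are only $k$ atoms over that point, so the two sums agree at $(\tau,\omega)$.

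Fix a scalar product on $\fe=\Span(F_1,\dots,F_m)$, and let $\mathrm{pr}_x$ be the orthogonal projection onto $\fh_x\cap\fe$. The smooth vector fields $U_j(x):=(\mathrm{pr}_xF_j)(x)$, $1\le j\le m$, span $E$. Along each fibre of $\pi$ they agree with elements of $\fg$, so they are tangent to every sheet. We claim that for $U=U_j$ and every $s\in\bbR$,
\begin{equation}\label{eq:Delta}
\Delta_T(s):=\int_M\delta_T(x,e^{sU}x)\,\rmd x\to0\qquad\text{as }T\to\infty .
\end{equation}

Suppose instead that $\Delta_{T_i}(s)$ is bounded away from zero along a sequence $T_i\to\infty$. The triangle inequality and a change of variables give $\Delta_T(s)\le Cn\,\Delta_T(s/n)$. Hence $\Delta_{T_i}(s/n)\ge c/n$ for all $n$ and $i$, with some $c>0$. Define a unit vector $w\in\bH(M)$ by
\[
w_{n,i}:=\Delta_{T_i}(s/n)^{-1/2}\big(c_{T_i}\circ e^{sU/n}-c_{T_i}\big).
\]
Take a compact subset of a sheet and fix a large $n$. For almost every $\bx$ in this subset, $\bx$ and $e^{sU/n}\bx$ belong to $Y$ and lie in the same fibre. By \eqref{eq:labels} and dominated convergence, $\sum_jp_j^*w_{n,i}\to0$ in $L^2$ on the subset as $i\to\infty$. Thus \eqref{eq:relation} holds, and Step 4 gives $w\in\bH_E$.

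On the other hand, let $\phi v$ be a generator of $\bH_E$ with $\phi$ smooth. In $\langle w_{n,i},\phi v_{n,i}\rangle$ we move the translation $e^{sU/n}$ to the second factor. For large $n$ it does not change $v_{n,i}$ near the support of $\phi$, and it changes $\phi$ and the volume by $O(1/n)$. Since $\|c_T(x)\|=1$, we obtain
\[
|\langle w_{n,i},\phi v_{n,i}\rangle|\le C\,n^{1/2}\,n^{-1}.
\]
So $w\perp\bH_E$. This contradicts $\|w\|=1$ and proves \eqref{eq:Delta}.

\emph{Step 6: All pairs on a leaf.}
Put $\psi_s=e^{s_1U_1}\circ\dots\circ e^{s_mU_m}$. By \eqref{eq:attraction}, $\bar d_T\le\diam(M)\,\delta_T+o(1)$, with an error that is bounded and tends to zero pointwise. So \eqref{eq:Delta} and the triangle inequality give $\bar d_T(x,\psi_sx)\to0$ in $L^1(M\times[-1,1]^m)$. Every sequence of times tending to infinity has a subsequence $T_i$ along which this convergence holds almost everywhere. Write $x\simeq y$ if $\bar d_{T_i}(x,y)\to0$. This is an equivalence relation.

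Since the $U_j$ span $E$, there is $r>0$ such that almost every $x$ is \emph{good}, meaning that $x\simeq y$ for almost every $y$ in the ball of radius $r$ about $x$ in its leaf. Two good points at leafwise distance less than $r$ are equivalent. By Fubini's theorem in foliation boxes, almost every point lies on a leaf in which almost all points are good. On such a leaf the good points are dense, hence all equivalent. So there is a set of full measure in which any two points of the same leaf are equivalent.

Now let $x,y$ be any two points of a leaf. Then $\varphi_1x$ and $\varphi_1y$ lie on a common leaf, and each has a density. Hence $\varphi_1x\simeq\varphi_1y$ almost surely. By the Markov property,
\[
\bar d_{T_i}(x,y)=\bbE\,\bar d_{T_i}(\varphi_1x,\varphi_1y)+O(1/T_i)\to0 .
\]
The original sequence of times was arbitrary, so $\bar d_T(x,y)\to0$.
\end{proof}

\subsection{Structure of the flow}

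\begin{proof}[Proof of Theorem \ref{th:tower}]
We use induction on $\dim M$, the case of a point being trivial. Let $M\to M'$ be the covering of Lemma \ref{lem:reduce}. Apply Theorem \ref{th:leaves} to $M'$, and let $M'\to M_1$ be the factor whose fibres are the leaf closures. Then $\dim M_1<\dim M$. Finiteness of $N$ and local stability pass to factors. So does the condition $\chi\ne0$, because $\chi$ is multiplicative in fibre bundles.

We check that $\bar d_T(x,y)\to0$ for $x,y$ in the same fibre of $M'\to M_1$. If $\chi(M)\ne0$, the fibres are leaves by Lemma \ref{lem:closure}, and we are done. If the flow is locally stable, choose $y_n\to y$ on the leaf of $x$. Almost surely $y$ has a contracting neighbourhood, so
\[
\limsup_{T\to\infty}\bar d_T(x,y)\le\limsup_{T\to\infty}\bar d_T(y_n,y)\le\diam(M')\,\bbP\big(\dist(\varphi_ty_n,\varphi_ty)\not\to0\big)\xrightarrow[n\to\infty]{}0 .
\]
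By Lemma \ref{lem:count}, the factor $M'\to M_1$ is synchronizing and $N(M)=q_0N(M_1)$, where $q_0$ is the degree of $M\to M'$. The induction hypothesis for $M_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:euler}]
If $\chi(M)=0$ there is nothing to prove. Otherwise Theorem \ref{th:tower} applies. Writing $\Sigma_i$ for the fibre of $M'_i\to M_{i+1}$, we get
\[
\chi(M)=\prod_iq_i\,\chi(\Sigma_i)=N\prod_i\chi(\Sigma_i).\qedhere
\]
\end{proof}

\begin{remark}[The symmetry may be hidden]\label{rem:torus}
On the two-torus consider
\[
\rmd\alpha=\cos2\alpha\,\partial W^1+\sin2\alpha\,\partial W^2,\qquad
\rmd\beta=\cos\alpha\,\rmd t+\cos\beta\,\partial W^3+\sin\beta\,\partial W^4 .
\]
The Lyapunov exponents are $-2$ and $-\frac12$. The projection to $\alpha$ is a factor with two clusters \cite[Section 4.1]{Sha26}. For two solutions in one fibre, the difference $u\in[0,2\pi]$ of the second coordinates is a martingale with variance rate $2(1-\cos u)$. It converges to $0$ or $2\pi$, so the factor is synchronizing and $N=2$. Yet the flow has no symmetry. A diffeomorphism that preserves the coefficients preserves their brackets $2\partial_\alpha$ and $\partial_\beta$, so it is a translation, and only the trivial translation preserves all coefficients.
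\end{remark}

\begin{remark}[The remaining case]
If $\chi(M)=0$ and the attractor is finite without local stability, Theorem \ref{th:leaves} still applies, but its leaves need not be closed. We do not know whether Theorem \ref{th:tower} holds in this case. Theorems \ref{th:euler} and \ref{th:sphere} do not depend on it.
\end{remark}

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:reverse}]
By definition $g^*\fg\subset\fg$ for $g\in G^+$. It suffices to show that $(e^{-\tau Z})^*U\in\fg$ for $U\in\fg$, $\tau>0$ and $Z$ as in \eqref{eq:generators}. Let $\varphi^c$ be the flow of \eqref{eq:sde} with $F_0$ replaced by $cZ$. Put $\calL=\frac12\sum_{j\ge1}(\ad F_j)^2$, where $\ad F=[F,\cdot\,]$. By It\^o's formula,
\[
v(t,c):=\bbE(\varphi_t^c)^*U=e^{t(\calL+c\ad Z)}U .
\]
For $c>0$, Proposition \ref{prop:support} gives $\varphi^c_t\in G^+$, and so $v(t,c)\in\fg$.

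The operator $\calL$ is elliptic with scalar principal symbol. On Sobolev spaces it therefore satisfies $\|e^{t\calL}\|_{H^r\to H^{r+1}}\le Ct^{-1/2}$ for bounded $t$. Hence the $n$-th term of the Duhamel series for $v(t,c)$ in powers of $c$ has $H^r$ norm $O\big((C'|c|)^n/\Gamma(1+n/2)\big)$. So $c\mapsto\Lambda(v(t,c))$ is an entire function for every continuous linear functional $\Lambda$ on smooth vector fields. If $\Lambda$ annihilates $\fg$, this function vanishes for $c>0$, hence identically. By the Hahn--Banach theorem, $v(t,c)\in\fg$ for all real $c$.

By Brownian scaling, $v(\varepsilon\tau,-1/\varepsilon)$ is the mean pull-back of $U$ under the time-$\tau$ flow with drift $-Z$ and noise fields $\sqrt\varepsilon F_j$. As $\varepsilon\downarrow0$ it converges to $(e^{-\tau Z})^*U$ in $C^\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sheets}]
By the Markov property, $\bx\in Y$ implies $\varphi_t\bx\in Y$ almost surely. Birkhoff's theorem for the stationary measure $\nu$ gives $\nu(Y)=1$.

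\emph{Step 1: One path sees all of $\fg$.}
Put
\[
R_t(\omega,\bx)=\Span\{(\varphi_s^*F_j)(\bx):0\le s\le t,\ 1\le j\le m\},\qquad R=\bigcup_{t>0}R_t\subset\fg(\bx).
\]
The cocycle property gives $\rmd\varphi_t\,R(\omega,\bx)\supset R(\theta_t\omega,\varphi_t\bx)$. Under $\bbP\otimes\nu$ the dimensions of the two sides have the same law, so equality holds almost surely.

Let $\omega'$ agree with $\omega$ up to time $t$ and have independent increments afterwards. With probability at least $1-2(\bbP\otimes\nu)(R_t\ne R)$,
\[
R(\theta_t\omega,\varphi_t\bx)=\rmd\varphi_t\,R_t(\omega,\bx)=R(\theta_t\omega',\varphi_t\bx).
\]
This bound tends to one as $t\to\infty$. The two outer spaces are computed from one point with law $\nu$ and two independent future noises, so the probability that they agree does not depend on $t$. It is therefore one. Hence, for $\nu$-almost every $\bx$, the space $R(\omega,\bx)$ is almost surely deterministic. By Proposition \ref{prop:support} it then contains $(g^*F_j)(\bx)$ for all $g\in G^+$, and so it equals $\fg(\bx)$.

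\emph{Step 2: One sheet.}
Fix such an $\bx$ in $Y$ and let $q=\dim\fg(\bx)$. The vectors $\sum_j\int_0^th_j(s)(\varphi_s^*F_j)(\bx)\,\rmd s$ span $R_t$ as $h$ runs through a countable dense set of smooth controls. So there are deterministic $t$ and $h^1,\dots,h^q$ for which these vectors are linearly independent with positive probability.

For $\zeta\in\bbR^q$ let $\varphi^\zeta$ be the flow with the additional drift $\sum_{i,j}\zeta_ih^i_j(s)F_j$, and put $\Phi(\zeta)=\varphi_t^\zeta\bx$. The map $\Phi$ is almost surely smooth, and variation of constants gives
\[
\partial_{\zeta_i}\Phi(\zeta)=\rmd\varphi^\zeta_t\sum_j\int_0^th^i_j(s)\big((\varphi_s^\zeta)^*F_j\big)(\bx)\,\rmd s .
\]
By the Cameron--Martin and Fubini theorems, almost surely the following holds for almost every $\zeta$: $\Phi(\zeta)\in Y$, and $\varphi_s^\zeta\in G^+$ for all $s\le t$. The second property extends to all $\zeta$ by continuity. By Lemma \ref{lem:reverse}, the derivatives of $\Phi$ lie in $\rmd\varphi_t^\zeta\,\fg(\bx)=\fg(\Phi(\zeta))$, which has dimension $q$. For an $\omega$ at which they are independent at $\zeta=0$, the image of a small ball under $\Phi$ is a sheet.

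\emph{Step 3: Invariance.}
Let $\bx\in\calC_x$ lie on a sheet $O$. By Lemma \ref{lem:reverse} and Fubini's theorem, $\varphi_tO$ is almost surely a sheet. By Proposition \ref{prop:support}, every $g\in G^+$ is thus a limit of diffeomorphisms $f_n$ such that $f_nO$ is a sheet. Since $p_1$ is a submersion, there are $\bx_n\to\bx$ in $O$ with $p_1\bx_n=f_n^{-1}gx$. Then $f_n\bx_n\in\calC_{gx}$ and $f_n\bx_n\to g\bx$. As $G^+$ is transitive, this also shows that no $\calC_x$ is empty.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
We work with families supported in a small neighbourhood of a point $z_0$. Take a foliation box for $D$ with coordinates $z=(\xi,y)$, where $\xi$ runs along the leaves. Consider an operator
\begin{equation}\label{eq:kernel}
w\mapsto\int K(\xi,y,\xi')\,w(\xi',y)\,\rmd\xi',
\end{equation}
with $K$ continuous and compactly supported, applied to each member of a family. It maps into $\bH_D$, because $K$ is a uniform limit of finite sums of products $\phi(\xi,y)\phi'(\xi')$. Its adjoint has the same form, so it annihilates $\bH_D^\perp$.

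Let $J_\varepsilon^D$ be convolution in $\xi$ with a mollifier of width $\varepsilon$. It is of the form \eqref{eq:kernel} and is bounded uniformly in $\varepsilon$. On generators, $J^D_\varepsilon(\phi v)=(J^D_\varepsilon\phi)v\to\phi v$. Hence
\begin{equation}\label{eq:mollify}
J_\varepsilon^D\to\Pi_D\quad\text{strongly as }\varepsilon\downarrow0 .
\end{equation}
In coordinates in which $p$ is a projection, and with product mollifiers, we have $J_\varepsilon^{p^{-1}D}p^*=p^*J^D_\varepsilon$. This proves (i).

For (ii) let $D''=D\vee D'$ have rank $r$. For $l\in\bbN$,
\[
(J^D_\varepsilon J^{D'}_\varepsilon)^lw(z)=\int\kappa_\varepsilon(s)\,w(\Psi_sz)\,\rmd s .
\]
Here $\kappa_\varepsilon$ is a product mollifier, and $\Psi_s$ is the composition of the flows of the leafwise coordinate fields of $D$ and $D'$, taken cyclically $l$ times, with times $s$. The point $\Psi_sz$ stays in the $D''$-plaque of $z$.

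Choose iterated brackets $Z_1,\dots,Z_r$ of these coordinate fields, of lengths $b_1,\dots,b_r$, which form a basis of $D''_{z_0}$. The corresponding commutators of flows, with times $\pm\tau$, have the form $\gamma_i(\tau)=\mathrm{id}\pm\tau^{b_i}Z_i+O(\tau^{b_i+1})$. For $l$ large, $\gamma_1(\tau_1)\circ\dots\circ\gamma_r(\tau_r)=\Psi_{s(\tau)}$ with $s(\tau)$ linear in $\tau$. In the leaf coordinates of $D''$, the Jacobian of $\tau\mapsto\Psi_{s(\tau)}z_0$ is
\[
\pm\Big(\prod_ib_i\tau_i^{b_i-1}\Big)\big(\det(Z_1,\dots,Z_r)(z_0)+O(|\tau|)\big),
\]
and its Taylor series at zero does not vanish. By the Cauchy--Binet formula, some $r\times r$ minor $\Theta(s,z)$ of $\partial_s\Psi_sz$ has a non-zero $s$-derivative of some order at $(0,z_0)$, and hence on a neighbourhood of this point. For each $z$ near $z_0$, the zeros of $\Theta(\cdot,z)$ near the origin therefore lie in finitely many hypersurfaces and form a null set.

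Fix a small $\varepsilon$. Split the integral by a continuous cut-off that vanishes where $|\Theta|\le\eta/2$ and equals one where $|\Theta|\ge\eta$. After a partition of unity and a change of variables, the part with the cut-off is of the form \eqref{eq:kernel} for $D''$. By the Cauchy--Schwarz inequality, the other part has operator norm at most
\[
C_\varepsilon\sup_z\big|\{s\in\operatorname{supp}\kappa_\varepsilon:|\Theta(s,z)|\le\eta\}\big|^{1/2},
\]
where $z$ ranges over a compact neighbourhood of $z_0$. These measures are upper semicontinuous in $z$ and decrease to zero as $\eta\downarrow0$, so the bound tends to zero by Dini's theorem. Thus $(J_\varepsilon^DJ_\varepsilon^{D'})^l$ maps into $\bH_{D''}$. By \eqref{eq:mollify}, so does $(\Pi_D\Pi_{D'})^l$.

Since $\bH_{D''}\subset\bH_D\cap\bH_{D'}$, the operators $P=\Pi_D-\Pi_{D''}$ and $P'=\Pi_{D'}-\Pi_{D''}$ are orthogonal projections, and we have shown that $(PP')^l=0$. The self-adjoint operator $PP'P=(P'P)^*P'P$ is then nilpotent, hence zero. So $P'P=PP'=0$, which is (ii).
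\end{proof}

\section{Multi-cluster attractors on spheres and surfaces}\label{sec:multi}

\subsection{Spheres of odd dimension}

Let $n=2l$, identify $\bbR^n$ with $\bbC^l$, and fix $k\ge1$. Let $B_t$ be an $l\times l$ matrix and $\Xi_t$ a tensor of order $k$, such that the real and imaginary parts of all entries are independent standard Brownian motions. Put
\[
H_t=\tfrac1{\sqrt2}(B_t+B_t^*),\qquad
\beta_t(x)=\re\sum_{j_1,\dots,j_k}\Xi_t^{j_1\dots j_k}x_{j_1}\cdots x_{j_k},\qquad P_x=I-xx^*,
\]
and consider on $\bbS^{n-1}$ the equation
\begin{equation}\label{eq:hermitian}
\rmd X_t=P_{X_t}\,\partial H_t\,X_t+\mathrm iX_t\,(\partial\beta_t)(X_t).
\end{equation}
The first term is a Hermitian RQF, which brings the Hopf circles together. The second is a $k$-harmonic noise along these circles. For $l=1$ we recover the harmonic model of \cite{Sha26}.

\begin{proposition}[Brownian motion with $k$ clusters]\label{prop:hermitian}
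The solutions of \eqref{eq:hermitian} are Brownian motions on $\bbS^{n-1}$. The attractor is $A(\omega)=\{e^{2\pi\mathrm ij/k}a(\omega):0\le j<k\}$ for a random point $a$. For every $x$ we have $\dist(\varphi_tx,A(\theta_t\omega))\to0$ almost surely, and
\[
\bbE\dist(\varphi_tx,A(\theta_t\omega))\le\pi(2+k^3)\,e^{-t/8}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: The generator.}
The covariations of the noise are
\[
(p^*\rmd H\,q)(u^*\rmd H\,v)=2(p^*v)(u^*q)\,\rmd t,\qquad \rmd\beta(x)\,\rmd\beta(y)=\re(x^*y)^k\,\rmd t .
\]
So the first term of \eqref{eq:hermitian} has unit covariance on the real tangent directions orthogonal to $\mathrm ix$, and the second has unit variance along $\mathrm ix$. Their It\^o corrections are $-(l-1)x$ and $-\frac12x$, with sum $-\frac{n-1}2x$. Hence $X_t$ is a spherical Brownian motion.

For two solutions $x,y$ put $z=x^*y$, $s=1-|z|^2$ and $w=1-\re z^k$. Note that $s\le2(1-|z|)\le2w$. The generator of $z$ is a sum $L=L_H+L_\beta$. Since $\operatorname{tr}(P_xP_y)=l-2+|z|^2$, the Hermitian noise contributes
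\[
\rmd z=-2sz\,\rmd t+2x^*\rmd H\,y-z(x^*\rmd H\,x+y^*\rmd H\,y),
\]
with $(\rmd z)^2=-4sz^2\,\rmd t$ and $|\rmd z|^2=4s(1+s)\,\rmd t$. It follows that
\[
L_Hs=-8s^2,\qquad(\rmd s)^2=16s^2(1-s)\,\rmd t,\qquad L_Hz^k=-2k^2sz^k .
\]
The harmonic noise changes only $\psi=\arg z$, and $L_\beta=w\,\partial_\psi^2$.

\emph{Step 2: Lyapunov function.}
As in \cite{Sha26}, we use fractional powers. First,
\[
Ls^{1/4}=-\big(2s+\tfrac32(1-s)\big)s^{1/4}\le-\tfrac32s^{1/4}.
\]
By concavity, $L_Hw^{1/4}\le\frac12k^2sw^{-3/4}$. Further, $\partial_\psi^2w=k^2(1-w)$ and
\[
(\partial_\psi w)^2=k^2(\im z^k)^2\ge k^2\big(w(2-w)-ks\big),
\]
which gives $L_\beta w^{1/4}\le-\frac18k^2w^{1/4}+\frac3{16}k^3sw^{-3/4}$. Since $sw^{-3/4}\le2^{3/4}s^{1/4}$, we get
\[
Lw^{1/4}\le-\tfrac18w^{1/4}+\tfrac54k^3s^{1/4}.
\]
Hence $V=w^{1/4}+k^3s^{1/4}$ satisfies $LV\le-\frac18V$.

The flow permutes the Hopf circles and commutes with multiplication by $e^{2\pi\mathrm i/k}$. So each of $s$ and $w$ either vanishes for all times or never vanishes, and It\^o's formula applies to $V$. Thus $e^{t/8}V$ is a non-negative supermartingale. Therefore $V\to0$ almost surely and $\bbE V\le(2+k^3)e^{-t/8}$.

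\emph{Step 3: Random attractor.}
Choose $j$ so that $\psi'=\psi-2\pi j/k$ satisfies $|\psi'|\le\pi/k$. Then $|z|\cos\psi'\ge|z|^k\cos k\psi'$, that is, $|y-e^{2\pi\mathrm ij/k}x|^2\le2w$. As $w\le 2$, this yields $\dist(y,e^{2\pi\mathrm ij/k}x)\le\pi V$.

So any two solutions synchronize on the quotient of the sphere by the $k$-th roots of unity, and the sample measure of this factor is a Dirac mass. Lemma \ref{lem:count}(ii) gives the stated form of $A(\omega)$. The point $a(\omega)$ can be chosen measurable with respect to the past. Conditioning on it and applying Step 2 to the pair $(a(\omega),x)$ gives both convergence statements.
\end{proof}

\subsection{Spheres of even dimension}

\begin{proof}[Proof of Theorem \ref{th:sphere}]
For even $n$, every $k$ occurs by Proposition \ref{prop:hermitian}. Let $n$ be odd. The RQF has $k=2$ \cite{ES26}, and the RQF with forcing has $k=1$ after a rescaling of time \cite{Sha26}. An equation whose solutions are Brownian motions is elliptic, and $\chi(\bbS^{n-1})=2$. So Theorem \ref{th:euler} excludes every finite $k>2$.

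Now let $N<\infty$. If all $F_j$ are odd, projective space is a factor. By Lemma \ref{lem:count}(ii) the attractor is symmetric under $x\mapsto-x$, so it is an antipodal pair.

Conversely, let $N=2$ and take the chain of Theorem \ref{th:tower}. The tangent bundle of an even-dimensional sphere has no proper non-zero subbundle. Otherwise its Euler class, which is non-zero, would be a product of classes of intermediate degree, and these vanish. Hence $M_1$ is a point, and $\bbS^{n-1}\to M_0'$ has degree two. Its deck transformation is an involution without fixed points which preserves every $F_j$. It preserves the generator $\frac12\Delta$, so it is an orthogonal map. The only orthogonal involution without fixed points on the sphere is $-I$. Thus all $F_j$ are odd.
\end{proof}

\subsection{Surfaces}

In dimension two, Theorem \ref{th:euler} is the only restriction on the number of clusters.

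\begin{proposition}[Sharpness on surfaces]
A closed connected surface $M$ carries an elliptic equation \eqref{eq:sde} with exactly $k$ clusters if and only if $k$ divides $\chi(M)$.
\end{proposition}

\begin{proof}
Necessity is Theorem \ref{th:euler}. Let $k$ divide $\chi(M)$. Then $M$ covers some closed surface $B$ with degree $k$. For $\chi(M)>0$ this is clear, and the torus and the Klein bottle cover themselves with every degree. For $\chi(M)<0$, every surface $B$ with $\chi(B)=\chi(M)/k$ has a handle. Unwinding the handle gives coverings of every degree with the same orientability as $B$. This produces $M$ unless $M$ is orientable and $\chi(B)$ is odd. In that case $k$ is even, and we first pass to the orientation covering of $B$.

By Lemma \ref{lem:count}(ii) it remains to find an equation on $B$ with $N=1$. We use a gradient system with small noise; compare \cite{FGS17}. Embed $B$ in $\bbR^m$ with the induced metric, and take $F_j=\sqrt\varepsilon\,\nabla x_j$ and $F_0=-\nabla f$, where $f$ has a unique global minimum $x_0$, which is non-degenerate. Then $\rho\propto e^{-2f/\varepsilon}$ concentrates at $x_0$ as $\varepsilon\downarrow0$. Let $h$ be the least eigenvalue of the Hessian of $f$. It\^o's formula for $\log|\rmd\varphi_tv|$ bounds the top Lyapunov exponent by $-\int h\,\rmd\rho+O(\varepsilon)$, which is negative for small $\varepsilon$.

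If $N>1$, Theorem \ref{th:tower} gives a factor $\pi:B\to B_1$ and a covering factor $B_1\to B_1'$ of degree at least two. Fix a ball $V$ about $x_0$, independent of $\varepsilon$, which $e^{tF_0}$ shrinks to a point. Distinct points in a fibre of the covering stay uniformly apart under this flow, so $\pi V$ meets each fibre at most once. Lemma \ref{lem:count}(ii) then gives $\rho(V)\le\frac12$, which is false for small $\varepsilon$.
\end{proof}

\end{document}
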